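\documentclass[onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[square,comma,numbers,sort&compress]{natbib}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\ints}{{\mathbb Z}}
\newcommand{\vor}{\operatorname{Vor}}
\newcommand{\prob}{\operatorname{Pr}}
\newcommand{\expect}{\operatorname{E}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\zbf}{\mathbf{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{On the best three-dimensional lattice for the Gaussian channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find, at every signal to noise ratio, the three-dimensional lattice of given covolume with the smallest probability of error under lattice decoding in white Gaussian noise. The face-centered cubic lattice $A_3$ is best above a single threshold and the body-centered cubic lattice $A_3^*$ is best below it. No other three-dimensional lattice is optimal, even locally, at any signal to noise ratio.
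\end{abstract}

\section{Introduction}

The lattice version of the \emph{Gaussian channel coding problem}, as posed by Conway and Sloane~\cite[Ch.~3]{SPLAG}, asks for the lattice of given dimension and covolume with the smallest probability of error at a given noise variance. In two dimensions the hexagonal lattice is the answer at every variance, by a theorem of Fejes T\'oth~\cite{FejesToth}. In three dimensions the answer must depend on the variance. Weak noise favours the densest lattice packing, the face-centered cubic lattice $A_3$. Strong noise favours the lattice whose \emph{Voronoi cell} has the smallest second moment, which Barnes and Sloane~\cite{BarnesSloane} showed to be the body-centered cubic lattice $A_3^*$. These limits leave open what happens in between. In this paper we solve the three-dimensional problem at every variance.

Much is known about evaluating the probability of error of a given lattice. Viterbo and Biglieri~\cite{ViterboBiglieri} gave an algorithm for computing the Voronoi cell. McKilliam, Subramanian, Viterbo and Clarkson~\cite{MSVC} wrote the probability of error as a series in the \emph{moments} of the cell, and found every moment of $A_n$ by treating its cell as the projection of a hypercube. Results on optimality concern related quantities. Luo~\cite{Luo} recently proved that $A_3^*$ minimises every moment of order $p\geq1$ among three-dimensional lattices, and Liu~\cite{Liu} that $D_4$ minimises the second moment among four-dimensional lattices. Packings in which the balls may overlap have been optimised over a one-parameter family of lattices containing $A_3$ and $A_3^*$~\cite{IKU}, and studied near $A_3$~\cite{EdelsbrunnerIglesias}. Bounds on individual moments do not settle the coding problem, because the series of~\cite{MSVC} alternates in sign. Indeed $A_3^*$ has the smaller moments of all these orders, and yet it loses to $A_3$ when the noise is weak.

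Our proof borrows two ideas. From~\cite{BarnesSloane} we take the plan of working with the six \emph{Selling parameters} and showing that local optimality forces equalities among them. As in~\cite{MSVC} we compute on the projection of a box. Barnes and Sloane had an explicit algebraic formula to minimise, and no such formula is available here. We instead compare the averages of the Gaussian density over different facets of the cell, using inequalities that hold at every variance. No step requires a computer.

Section~\ref{sec:lattices} defines the probability of error and Section~\ref{sec:main} states the main result. Section~\ref{sec:cell} describes the Voronoi cell of a three-dimensional lattice. In Section~\ref{sec:facets} we express local optimality in terms of integrals over the facets. Section~\ref{sec:opposite} shows that a locally optimal lattice is body-centered orthorhombic, and Section~\ref{sec:body} that it is $A_3$ or $A_3^*$. These two lattices are compared in Section~\ref{sec:results}. Two calculations are left to the appendix.

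\section{Lattices and the probability of error}\label{sec:lattices}

Let $\Lambda\subset\reals^3$ be a lattice of rank three. Its Voronoi cell $\vor(\Lambda)$ consists of the points at least as near to the origin as to any other lattice point. The volume $V$ of this cell is the \emph{covolume}. Suppose a lattice point is received in white Gaussian noise of variance $\sigma^2$ per coordinate, and is decoded to the nearest lattice point. Putting $\beta=1/(2\sigma^2)$, the probabilities of correct decoding and of error are
\[
P_C(\Lambda)=(\beta/\pi)^{3/2}I(\Lambda),\qquad P_E(\Lambda)=1-P_C(\Lambda),\qquad\text{where}\qquad I(\Lambda)=\int_{\vor(\Lambda)}e^{-\beta\|\xbf\|^2}d\xbf .
\]
Following~\cite{ViterboBiglieri,MSVC} the signal to noise ratio is $\snr=V^{2/3}/(4\sigma^2)$. At a given $\snr$, lattices that are \emph{similar} (equal up to scale and isometry) have the same probability of error.

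Fix $\sigma$ and $V$. We call $\Lambda$ \emph{optimal} if it minimises $P_E$ among lattices of covolume $V$. We call it \emph{locally optimal} if it minimises $P_E$ among those lattices of covolume $V$ that have a basis sufficiently near a basis of $\Lambda$. An optimal lattice exists. Indeed, a lattice with a very short vector has its cell in a very thin slab, and so has $P_C$ near zero. Mahler's compactness theorem applies to the remaining lattices.

\begin{lemma}\label{lem:prism}
A locally optimal lattice is not an orthogonal sum $L\oplus\ints\vbf$.
\end{lemma}
\begin{IEEEproof}
Let $\ubf\neq\mathbf 0$ be a short vector in the plane of $L$ and put $\Lambda'=L+\ints(\vbf+\ubf)$. The prism $\vor(L\oplus\ints\vbf)$ is a fundamental domain for $\Lambda'$. Moving its points into $\vor(\Lambda')$ by vectors of $\Lambda'$ preserves volume and increases no norm. It strictly decreases the norm of points near $\vbf/2+\ubf$. So $\Lambda'$ has the same covolume and a larger value of $I$.
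\end{IEEEproof}

\section{The main result}\label{sec:main}

Let $Z_1,Z_2,Z_3$ be independent standard Gaussian variables. The cells of $A_3$ and $A_3^*$ are the rhombic dodecahedron and the truncated octahedron, and so
\begin{align}
P_C(A_3)&=\prob\Big(\max_{i<j}\big(|Z_i|+|Z_j|\big)\leq2^{2/3}\sqrt{\snr}\Big),\label{eq:fcc}\\
P_C(A_3^*)&=\prob\Big(\max\big\{|Z_1|,|Z_2|,|Z_3|,\tfrac23(|Z_1|+|Z_2|+|Z_3|)\big\}\leq2^{1/3}\sqrt{\snr}\Big).\label{eq:bcc}
\end{align}

\begin{theorem}\label{thm:local}
At every $\snr>0$, every locally optimal three-dimensional lattice is similar to $A_3$ or to $A_3^*$.
\end{theorem}

\begin{theorem}\label{thm:global}
The probabilities~\eqref{eq:fcc} and~\eqref{eq:bcc} are equal at exactly one positive signal to noise ratio $\snr_*$. Up to similarity, the optimal three-dimensional lattices are $A_3$ alone if $\snr>\snr_*$, $A_3^*$ alone if $\snr<\snr_*$, and these two if $\snr=\snr_*$.
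\end{theorem}

Thus the larger of~\eqref{eq:fcc} and~\eqref{eq:bcc} is the exact limit on the probability of correct decoding for lattices in three dimensions. Numerically, $\snr_*\approx3.12$, or about $4.9$~dB. This value is not used in the proofs. Theorem~\ref{thm:local} is proved in Section~\ref{sec:body} and Theorem~\ref{thm:global} in Section~\ref{sec:results}.

\section{The Voronoi cell in three dimensions}\label{sec:cell}

We use the following classical facts~\cite{ConwaySloaneVI}. Every three-dimensional lattice is generated by vectors $\vbf_0,\dots,\vbf_3$ that sum to zero and whose Selling parameters $p_{ii'}=-\vbf_i\cdot\vbf_{i'}$, $i\neq i'$, are nonnegative. We regard these parameters as weights on the edges of the complete graph on $\{0,1,2,3\}$. Any nonnegative weights whose positive edges form a connected graph determine a lattice. The cell is cut out by the bisectors of the $14$ vectors $\vbf_S=\sum_{i\in S}\vbf_i$, with $S$ nonempty and proper, and $\|\vbf_S\|^2$ is the total weight of the edges leaving $S$. Equivalently,
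\[
\vor(\Lambda)=\Big\{\sum_{i<i'}\xi_{ii'}\zbf_{ii'}\;\Big|\;|\xi_{ii'}|\leq\tfrac12\Big\},
\]
where $\zbf_{ii'}$ has inner product $p_{ii'}$ with $\vbf_i$, inner product $-p_{ii'}$ with $\vbf_{i'}$, and is orthogonal to the other two vectors. We put $\xi_{i'i}=-\xi_{ii'}$.

The six edges fall into three \emph{classes} of two opposite edges. Throughout, $\{j,k,l\}=\{1,2,3\}$ and
\[
a_j=p_{0j},\qquad b_j=p_{kl},\qquad s_j=a_j+b_j,\qquad r_j=a_jb_j,\qquad\delta_j=b_j-a_j .
\]
We sometimes name an edge by its weight. By relabelling the four vertices we can permute the classes, and we can exchange $a$ with $b$ in any two classes at once. The matrix tree theorem gives
\begin{equation}\label{eq:D}
D=V^2=\sum_{j\neq k}r_js_k+a_1a_2a_3+a_1b_2b_3+b_1a_2b_3+b_1b_2a_3 .
\end{equation}
The lattice $A_3^*$ has six equal parameters. The lattice $A_3$ has one class equal to zero and the other four parameters equal.

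Let $\Theta_i$ be the sum of $\xi$ around the triangle that misses vertex $i$, and let $\Omega_j$ be its sum around the $4$-cycle that misses class $j$. Put
\[
\kappa_i=\frac{\|\vbf_i\|^2}{D}\prod_{e\not\ni i}p_e,\qquad m_j=\frac{r_kr_l}{D},\qquad R^2=\frac14\Big(\sum_ep_e-\sum_i\kappa_i\Big).
\]
We call $R^2-\|\xbf\|^2$ the \emph{depth} of $\xbf$.

\begin{lemma}\label{lem:depth}
The depth of $\xbf=\sum_e\xi_e\zbf_e$ is
\begin{equation}\label{eq:depth}
\sum_ep_e\big(\tfrac14-\xi_e^2\big)+\sum_i\kappa_i\big(\Theta_i^2-\tfrac14\big)+\sum_jm_j\Omega_j^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By continuity we may take every $p_e>0$. Give the edge functions $\xi$ the squared norm $\sum p_e\xi_e^2$, and identify $\vbf_i$ with the gradient of the indicator function of vertex $i$. Then $\xbf$ is the orthogonal projection of $\xi$ onto the gradients, so the cell is the projection of a six-dimensional box. For a spanning tree $T$ let $\xi^T$ be the gradient that agrees with $\xi$ on $T$. Kirchhoff's theorem~\cite{Biggs} states that the projection is the average of the $\xi^T$ with weights $D^{-1}\prod_{e\in T}p_e$. Hence
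\[
\|\xbf\|^2=\sum_ep_e\xi_e^2-\frac1D\sum_T\sum_{f\notin T}\xi_f(\xi_f-\xi_f^T)\prod_{e\in T\cup\{f\}}p_e .
\]
Here $\xi_f-\xi_f^T$ is the sum of $\xi$ around the cycle in $T\cup\{f\}$. The terms with the same $T\cup\{f\}$ therefore combine into the square of that sum. The graph $T\cup\{f\}$ is a triangle with one further edge, or a $4$-cycle. This gives $\|\xbf\|^2=\sum p_e\xi_e^2-\sum\kappa_i\Theta_i^2-\sum m_j\Omega_j^2$.
\end{IEEEproof}

The facet with normal $\vbf_S$ is obtained by setting $\xi_{ii'}=\frac12$ for $i\in S$, $i'\notin S$. The remaining edges of the graph are its \emph{generators}. It is symmetric about its center $\vbf_S/2$, which is its nearest point to the origin. Up to sign there are seven facets, possibly degenerate. They are the parallelograms $P_j$, with normal $\ubf_j=\vbf_0+\vbf_j$ and generators $(a_j,b_j)$, and the hexagons $H_i$, with normal $\vbf_i$ and generators
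\[
H_0:(b_1,b_2,b_3),\qquad H_1:(b_1,a_2,a_3),\qquad H_2:(a_1,b_2,a_3),\qquad H_3:(a_1,a_2,b_3).
\]
We treat a parallelogram as a hexagon with one generator equal to zero. The center of a facet $F$ with generators $(q_1,q_2,q_3)$ has depth
\begin{equation}\label{eq:center}
c_F=\tfrac14\Big(q_1+q_2+q_3-\sum_i\kappa_i\Big).
\end{equation}
The vectors $\zbf_e$ of a spanning tree span a parallelepiped of volume $\prod p_e/V$. It follows that $F$ has area $\omega_F\|\vbf_S\|/V$, where
\[
\omega_F=q_1q_2+q_2q_3+q_3q_1 .
\]

A vertex of the cell corresponds to an ordering of $\{0,1,2,3\}$, with $\xi_{ii'}=\frac12$ when $i$ precedes $i'$. There every $\Theta_i$ is $\pm\frac12$, one $\Omega_j$ is $\pm1$, and the other two vanish. So each vertex has depth $m_1$, $m_2$ or $m_3$. A side of the cell parallel to $\zbf_e$, with $e$ in class $j$, joins vertices of depth $m_k$ and $m_l$. By~\eqref{eq:depth} the depth along it is
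\begin{equation}\label{eq:side}
d_e(\zeta)=n_e\zeta(1-\zeta)+m_k\zeta^2+m_l(1-\zeta)^2,\qquad0\leq\zeta\leq1,
\end{equation}
where $n_e$ is $p_e$ minus the two $\kappa_i$ with $i\notin e$. The depth is concave, so $d_e\geq0$. Its mean value satisfies
\begin{equation}\label{eq:mean}
\bar d_e\leq\tfrac16p_e+\tfrac13(m_k+m_l).
\end{equation}

\section{Integrating over the facets}\label{sec:facets}

Let $A_F$ be the average of $e^{-\beta\|\xbf\|^2}$ over the facet $F$. Cut $F$ into triangles with a vertex at its center. The two triangles on the sides parallel to the $j$th generator take up the fraction
\[
W_j=\frac{q_j(q_k+q_l)}{2\omega_F}=\frac{1-w_j}{2},\qquad w_j=\frac{q_kq_l}{\omega_F},
\]
of the area. Consider the point a fraction $\sqrt u$ of the way from the center to a boundary point of depth $d$. It has depth $(1-u)c_F+ud$, and $u$ is uniform with respect to area. So, writing $d_j$ for the depth~\eqref{eq:side} along the $j$th generator,
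\begin{equation}\label{eq:AF}
e^{\beta R^2}A_F=\sum_jW_j\int_0^1G\big(c_F,d_j(\zeta)\big)d\zeta,\qquad G(c,d)=\int_0^1e^{\beta((1-u)c+ud)}du .
\end{equation}

The function $G$ is the first divided difference of $e^{\beta z}/\beta$. The second divided difference $G_2$ is positive, symmetric and increasing in each argument, and $G(c,d')-G(c,d)=(d'-d)G_2(c,d,d')$. Put $K(c)=G_2(c,c,0)$, which increases with $c$. Writing $\partial_1,\partial_2$ for partial derivatives, we obtain
\begin{align}
G(c,d)&\geq G(c,0), & \partial_1G(c,d)&\geq K(c) &&\text{for }d\geq0,\label{eq:G1}\\
G(c,d)&\leq G(c,0)+dK(c), & 0\leq\partial_2G(c,d)&\leq\partial_1G(c,d) &&\text{for }0\leq d\leq c.\label{eq:G2}
\end{align}

The next formula is a standard first variation. Compare the formula of Csik\'os~\cite{Csikos} for a union of balls.

\begin{lemma}\label{lem:variation}
The integral $I$ is a continuously differentiable function of the Selling parameters, and
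\[
dI=\frac1{2V}\sum_F\omega_FA_F\,d\|\vbf_F\|^2,\qquad dV=\frac1{2V}\sum_F\omega_F\,d\|\vbf_F\|^2 ,
\]
where the sums run over the seven facets and $\vbf_F$ is the normal of $F$.
\end{lemma}
\begin{IEEEproof}
The cell is bounded by $14$ distinct planes that move smoothly, so $I$ is continuously differentiable and its derivative is a boundary integral. At $\xbf$, the plane $\vbf\cdot\xbf=\|\vbf\|^2/2$ moves outward by $\big(\frac14d\|\vbf\|^2-(\xbf-\vbf/2)\cdot d\vbf\big)/\|\vbf\|$. The second term integrates to zero, because the facet and the weight on it are symmetric about $\vbf/2$. Summing over opposite pairs of facets gives the first formula. The second is the case $\beta=0$.
\end{IEEEproof}

From now until the end of Section~\ref{sec:body}, $\Lambda$ is locally optimal. We may scale all the parameters up or down, and this changes $V$. So there is a Lagrange multiplier $\lambda$ such that $\partial(I-\lambda V)/\partial p_e\leq0$, with equality when $p_e>0$. Put
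\[
h_i=\omega_{H_i}(A_{H_i}-\lambda),\qquad g_j=r_j(A_{P_j}-\lambda),
\]
with $g_j=0$ if $r_j=0$. By Lemma~\ref{lem:variation}, for each edge $ii'$ in class $j$,
\begin{equation}\label{eq:kkt}
h_i+h_{i'}+g_k+g_l\leq0,\qquad\text{with equality if }p_{ii'}>0 .
\end{equation}
When all six parameters are positive these equations say that, for some $\mu$,
\begin{equation}\label{eq:mu}
h_0=h_1=h_2=h_3=\mu,\qquad g_1=g_2=g_3=-\mu .
\end{equation}

\begin{lemma}\label{lem:sign}
If a parameter vanishes, then the four parameters of the other two classes are positive. In every case $\omega_{H_i}>0$ and $h_i\geq0$ for all $i$.
\end{lemma}
\begin{IEEEproof}
A bridge in the graph of positive edges would split $\Lambda$ as an orthogonal sum. So, by Lemma~\ref{lem:prism}, every vertex meets at least two positive edges. This gives the first statement, and shows that $\omega_{H_i}>0$.

Suppose $b_1=0$. Then $g_1=0$, and equality holds in~\eqref{eq:kkt} for the edges $02,13,03,12$. Solving gives $h_0=h_1$, $h_2=h_3$ and $g_2=g_3=-h_0-h_2$. The inequalities for the edges $01$ and $23$ now read $h_2\geq0$ and $h_0\geq0$.

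Suppose instead that all parameters are positive. Label so that $b_1$ is the smallest and $s=b_2+a_3\geq s'=a_2+b_3$. If $\mu<0$ then $A_{H_2}<\lambda<A_{P_1}$, so it is enough to prove $A_{H_2}\geq A_{P_1}$. The center of $H_2$ is deeper than that of $P_1$ by $(s-b_1)/4$. The shared generator $a_1$ has weight $\frac12$ in $P_1$ and weight $(1-w)/2$ in $H_2$, where $w=b_2a_3/\omega_{H_2}$. From~\eqref{eq:AF}--\eqref{eq:G2} and~\eqref{eq:mean}, with $M=m_2+m_3$,
\begin{equation}\label{eq:HP}
\frac{e^{\beta R^2}(A_{H_2}-A_{P_1})}{K(c_{P_1})}\geq\frac{s-b_1}4-\frac w2\Big(\frac{a_1}6+\frac M3\Big)-\frac12\Big(\frac{b_1}6+\frac M3\Big).
\end{equation}
Now $b_1\leq s/2$ and $wa_1\leq b_2a_3/s\leq s/4$. Also $D\geq s_1(r_2+r_3)+r_1(s+s')$ and $r_2+r_3\leq ss'$, so
\[
\frac1M=\frac{D}{r_1(r_2+r_3)}\geq\frac1{a_1}+\frac1{b_1}+\frac1s+\frac1{s'} .
\]
Hence $M\leq s/4$ and $M\leq a_1/2$. The right side of~\eqref{eq:HP} is therefore at least $s\big(\frac14-\frac16-\frac1{48}-\frac1{48}-\frac1{24}\big)=0$.
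\end{IEEEproof}

\section{Opposite Selling parameters are equal}\label{sec:opposite}

The hexagons $H_0$ and $H_1$ share the generator $b_1$. We show that the one with the larger remaining generators is not only the larger in weight $\omega$, but also has the larger average.

\begin{lemma}\label{lem:swap}
Let $\delta_2,\delta_3\geq0$, not both zero, and let $\omega_{H_1}>0$. Suppose that either
\[
\text{(i)}\quad s_1\leq\min(s_2,s_3),\qquad\text{or}\qquad\text{(ii)}\quad\delta_1=\delta_3=0 .
\]
Then $A_{H_0}>A_{H_1}$.
\end{lemma}
\begin{IEEEproof}
As $\theta$ runs from $0$ to $1$, move the generators $q_j$, the center depth $c$ and the side depths $d_j$ linearly from their values on $H_1$ to their values on $H_0$. Thus $q_1$ and $d_1$ are fixed, $0\leq d_j\leq c$, and $c$ increases at the rate $(\delta_2+\delta_3)/4$. Let $f(\theta)$ be the right side of~\eqref{eq:AF} formed from these quantities. We must show that $f(1)>f(0)$. Put $S_j=\int_0^1\partial_1G(c,d_j)d\zeta$, so that $S_j\geq K(c)$. There are three contributions to $f'$.

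\emph{The center} contributes $\frac14(\delta_2+\delta_3)\sum_jW_jS_j$.

\emph{The sides} change only through the coefficients $n_e$ in~\eqref{eq:side}. From the definition of $\kappa_i$,
\begin{align*}
D(\kappa_0-\kappa_1)&=r_1(b_2b_3-a_2a_3)+b_1(r_3\delta_2+r_2\delta_3),\\
D(\kappa_2-\kappa_3)&=r_1(b_2a_3-a_2b_3)+a_1(r_3\delta_2-r_2\delta_3).
\end{align*}
Put $\psi_j=\max(\delta_1,0)r_j/D$. Adding these identities and using~\eqref{eq:D},
\[
n_{b_2}-n_{a_2}=\delta_2\Big(1-\frac{r_1s_3+s_1r_3}D\Big)-\frac{\delta_1\delta_3r_2}D\geq-\psi_2\delta_3 .
\]
Likewise $n_{b_3}-n_{a_3}\geq-\psi_3\delta_2$. Since $\zeta(1-\zeta)\leq\frac14$, it follows from~\eqref{eq:G2} that the sides contribute at least $-\frac14(\psi_2\delta_3W_2S_2+\psi_3\delta_2W_3S_3)$.

\emph{The weights} $W_j$ sum to one, so in differentiating them we may replace $G(c,d_j)$ by $G(c,d_j)-G(c,0)$. With $\omega=q_1q_2+q_2q_3+q_3q_1$,
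\[
\frac{\partial W_1}{\partial q_2}=-\frac{q_1q_3^2}{2\omega^2},\qquad\frac{\partial W_3}{\partial q_2}=-\frac{q_1^2q_3}{2\omega^2},\qquad\frac{\partial W_2}{\partial q_2}\geq0 .
\]
Put $\chi_1=a_1(r_2+r_3)/D$ and $\chi_3=b_3(r_1+r_2)/D$. Then $m_2+m_3=q_1\chi_1$ and $m_1+m_2=a_3\chi_3\leq q_3\chi_3$. By~\eqref{eq:mean}, $\bar d_j\leq q_j(1+2\chi_j)/6$ for $j=1,3$. So, by~\eqref{eq:G1} and~\eqref{eq:G2}, the change in $q_2$ contributes at least $-\frac16\delta_2w_2^2(1+\chi_1+\chi_3)K(c)$. The change in $q_3$ is bounded in the same way.

The terms of $D(\chi_1+\chi_3)$ and the term $b_1r_3$ are distinct terms of~\eqref{eq:D}. Hence
\begin{equation}\label{eq:chi}
\chi_1+\chi_3+\psi_3\leq1 .
\end{equation}
Collecting the three contributions and using $W_j\leq\frac12$, we have $f'\geq(\delta_2B_2+\delta_3B_3)K(c)$, where
\[
B_2=\frac14-\frac{\psi_3}8-\frac{w_2^2}6(1+\chi_1+\chi_3),
\]
and $B_3$ is obtained by exchanging the indices $2$ and $3$.

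In case (ii) we have $\delta_3=\psi_3=0$. Writing $p_j=a_j=b_j$ for $j=1,3$,
\[
D(\chi_1+\chi_3)=(p_1+p_3)(p_1p_3+r_2),\qquad D=2(p_1+p_3)(p_1p_3+r_2)+s_2(p_1+p_3)^2 .
\]
So $\chi_1+\chi_3<\frac12$. As $w_2\leq1$, this gives $B_2>0$.

In case (i) we use $w_2^2\leq b_1^2/(b_1+q_2)^2$. This bound is a nonincreasing function of $\theta$. Its mean is zero if $b_1=0$, and otherwise it is
\[
\frac{b_1^2}{(b_1+a_2)(b_1+b_2)}\leq\frac{b_1}{b_1+s_2}\leq\frac12 .
\]
Since $K(c)$ increases with $\theta$, Chebyshev's integral inequality gives $\int w_2^2K\,d\theta\leq\frac12\int K\,d\theta$. With~\eqref{eq:chi} we obtain $\int B_2K\,d\theta\geq(\frac14-\frac1{12}-\frac18)\int K\,d\theta>0$. The same holds for $B_3$.
\end{IEEEproof}

\begin{proposition}\label{prop:ortho}
A locally optimal lattice has $a_j=b_j$ for $j=1,2,3$.
\end{proposition}
\begin{IEEEproof}
Label so that $s_1$ is the smallest of the $s_j$ and $\delta_2,\delta_3\geq0$. By Lemma~\ref{lem:sign}, $b_2$ and $b_3$ are positive. Comparing~\eqref{eq:kkt} for the edges $02$ and $13$, and for the edges $03$ and $12$, gives
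\[
h_0+h_2\leq h_1+h_3,\qquad h_0+h_3\leq h_1+h_2 .
\]
So $h_0\leq h_1$. If $\delta_2+\delta_3>0$, then Lemma~\ref{lem:swap}(i) and Lemma~\ref{lem:sign} give $A_{H_0}>A_{H_1}\geq\lambda$. Since $\omega_{H_0}\geq\omega_{H_1}>0$, this implies $h_0>h_1$, a contradiction. Hence $\delta_2=\delta_3=0$.

If $\delta_1\neq0$, relabel so that this class becomes class $2$, with $\delta_2>0$. Again $b_2,b_3>0$, and the same argument with Lemma~\ref{lem:swap}(ii) gives a contradiction.
\end{IEEEproof}

\section{Body-centered lattices}\label{sec:body}

We may now write $p_j=a_j=b_j$ with $p_1\leq p_2\leq p_3$. The vectors $\ubf_j$ are orthogonal, with $\|\ubf_j\|^2=2(p_k+p_l)$, and $\Lambda$ is the body-centered lattice on the box that they span. The four hexagons are congruent, the $\kappa_i$ have a common value $\kappa$, and
\[
D=2(p_1+p_2)(p_2+p_3)(p_3+p_1).
\]

Suppose first that $p_1=0$. Then $\kappa=m_2=m_3=0$. If $p_3>p_2$, then~\eqref{eq:center} and~\eqref{eq:side} show that the center of $P_3$ is deeper than that of $H_0$, and that its sides are at least as deep. So $A_{P_3}>A_{H_0}\geq\lambda$ and $g_3>0$. Since $g_1=0$ and every $h_i\geq0$, this contradicts~\eqref{eq:kkt} for the edge $02$. Hence $p_2=p_3$ and $\Lambda$ is similar to $A_3$.

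For the rest of this section $p_1>0$. Then $m_j=M_0/p_j^2$, where $M_0=(p_1p_2p_3)^2/D$. The facet $P_j$ is a rhombus. Let $\xi,\eta\in[-\frac12,\frac12]$ be the coefficients of its generators, and put
\[
\nu=\xi^2+\eta^2,\qquad\upsilon=\tfrac12-\nu .
\]
By~\eqref{eq:depth}, with a suitable choice of the sign of $\eta$, the depth on $P_j$ is
\begin{equation}\label{eq:rhombus}
(p_j-2\kappa)\upsilon+m_k(\xi+\eta)^2+m_l(\xi-\eta)^2=c_{P_j}-p_j^2\Big(\frac{(\xi+\eta)^2}{\|\ubf_k\|^2}+\frac{(\xi-\eta)^2}{\|\ubf_l\|^2}\Big).
\end{equation}
We repeatedly use the following fact. Let $\langle\cdot\rangle$ denote the mean under a density on the square proportional to the exponential of a concave quadratic form. Its marginals are symmetric and log-concave, hence unimodal, and so
\begin{equation}\label{eq:twelfth}
\langle\xi^2\rangle\leq\tfrac1{12},\qquad\langle\eta^2\rangle\leq\tfrac1{12},\qquad\langle\upsilon\rangle\geq\tfrac13 .
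\end{equation}
Abbreviate $A_{P_j}$ to $A_j$. By~\eqref{eq:mu}, $A_j=\lambda-\mu p_j^{-2}$, so the three points $(-p_j^{-2},A_j)$ lie on a line of slope $\mu$. For any parameters with $p_j\neq p_k$ define
\[
\mu_{jk}=\frac{A_k-A_j}{p_j^{-2}-p_k^{-2}},\qquad\alpha_{jk}=\frac{p_k-p_j}{p_j^{-2}-p_k^{-2}}=\frac{p_j^2p_k^2}{p_j+p_k}.
\]

\begin{lemma}\label{lem:convex}
For any parameters $0<p_1<p_2<p_3$, we have $\mu_{23}-\mu_{12}\geq\frac14\beta A_2(\alpha_{23}-\alpha_{12})>0$.
\end{lemma}
\begin{IEEEproof}
Let $f_j$ be the depth~\eqref{eq:rhombus}, taking $k<l$. Then
\begin{align*}
f_2-f_1&=(p_1^{-2}-p_2^{-2})\big(\alpha_{12}\upsilon+M_0(\xi+\eta)^2\big),\\
f_3-f_2&=(p_2^{-2}-p_3^{-2})\big(\alpha_{23}\upsilon+M_0(\xi-\eta)^2\big).
\end{align*}
Take $\langle\cdot\rangle$ with density proportional to $e^{\beta f_2}$. By convexity of the exponential, $A_j-A_2\geq\beta A_2\langle f_j-f_2\rangle$. Hence
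\[
\mu_{23}-\mu_{12}\geq\beta A_2\big((\alpha_{23}-\alpha_{12})\langle\upsilon\rangle-4M_0\langle\xi\eta\rangle\big).
\]
Given $\xi$, the variable $\eta$ is a Gaussian centered at $\gamma\xi$ and truncated to $[-\frac12,\frac12]$, where
\[
\gamma=\frac{\|\ubf_1\|^2-\|\ubf_3\|^2}{\|\ubf_1\|^2+\|\ubf_3\|^2}\leq\frac{p_3-p_1}{p_1+p_3}.
\]
Its mean lies between $0$ and $\gamma\xi$, so $\langle\xi\eta\rangle\leq\gamma/12$. Finally,
\[
\alpha_{23}-\alpha_{12}=\frac{p_2^2(p_3-p_1)(p_1p_2+p_2p_3+p_3p_1)}{(p_1+p_2)(p_2+p_3)}\geq8M_0\gamma ,
\]
because $(p_1+p_3)^2\geq4p_1p_3$. The result follows from~\eqref{eq:twelfth}, since $\frac13-\frac1{24}>\frac14$.
\end{IEEEproof}

\begin{proposition}\label{prop:tetra}
A locally optimal lattice has $p_2=p_3$.
\end{proposition}
\begin{IEEEproof}
Lemma~\ref{lem:convex} rules out three distinct values. Suppose that $p_1=p_2=p<p_3$. Perturb to $p_1=p-\epsilon$, $p_2=p+\epsilon$, keeping $\lambda$ fixed. By Lemma~\ref{lem:variation},
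\[
V\frac{d}{d\epsilon}(I-\lambda V)=g_1-g_2=(p_2^2-p_1^2)\Big(\lambda-A_1-\frac{\mu_{12}}{p_1^2}\Big).
\]
As $\epsilon\downarrow0$ we have $\lambda-A_1\to\mu/p^2$ and $\mu_{23}\to\mu$, while $\alpha_{23}-\alpha_{12}$ has a positive limit. So, by Lemma~\ref{lem:convex}, the last factor is bounded below by a positive constant. Thus $I-\lambda V$ increases by at least a positive multiple of $\epsilon^2$.

The covolume changes by $O(\epsilon^2)$ and we restore it by scaling. This alters $I-\lambda V$ by only $o(\epsilon^2)$, because its gradient is continuous and vanishes at $\Lambda$. So $\Lambda$ is not locally optimal.
\end{IEEEproof}

What remains is the family of tetragonal lattices that joins $A_3$ to $A_3^*$. Its parameters $(p_1,p_2,p_3)$ are proportional to $(t,1,1)$ with $0<t\leq1$. The next proposition, proved in Appendix~\ref{app:tetra}, disposes of it.

\begin{proposition}\label{prop:bain}
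Fix $\sigma$ and $V$, and regard $P_C$ as a function of $t$ on this family. Every critical point in $0<t<1$ is a strict local minimum of $P_C$.
\end{proposition}

So a locally optimal lattice with $p_1>0$ has $t=1$ and is similar to $A_3^*$. This completes the proof of Theorem~\ref{thm:local}.

\section{Comparing $A_3$ with $A_3^*$}\label{sec:results}

We now prove Theorem~\ref{thm:global}. An optimal lattice exists, and by Theorem~\ref{thm:local} it is $A_3$ or $A_3^*$. Scale both to covolume $4$. Let $\Delta(\rho)$ be the volume of the cell of $A_3$ within distance $\rho$ of the origin, minus the same volume for $A_3^*$. This function has compact support. In Appendix~\ref{app:volumes} we show that it changes sign exactly once, from positive to negative, at a radius $\rho_0$ say. Integrating by parts,
\[
\frac{e^{\beta\rho_0^2}}{2\beta}\big(I(A_3)-I(A_3^*)\big)=\int_0^\infty\rho\,\Delta(\rho)\,e^{\beta(\rho_0^2-\rho^2)}d\rho .
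\]
The right side is strictly increasing in $\beta$, and tends to infinity with $\beta$. At $\beta=0$ it is half the second moment of the cell of $A_3^*$ minus half that of $A_3$. This is negative, since the mean squared norms over the two cells are $19/32$ and $3\cdot2^{2/3}/8$~\cite{ConwaySloane82}. So $I(A_3)-I(A_3^*)$ has exactly one positive zero, and is negative before it and positive after it. Theorem~\ref{thm:global} follows.

Expanding the two integrals in moments gives the numerical estimate $\beta\approx2.48$ for this zero. That corresponds to $\snr_*\approx3.12$, where both lattices have $P_E\approx0.19$. For comparison, the Poltyrev limit~\cite{Poltyrev} is at $\snr=\pi e/2\approx4.27$. On these figures $A_3$ is the best three-dimensional lattice at every error rate of practical interest. Its performance, computed in~\cite{MSVC}, is then also a sharp bound for all other such lattices.

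\section{Conclusion}

The lattice version of the Gaussian channel coding problem has been solved in three dimensions. As the signal to noise ratio increases, the optimal lattice changes once, directly from $A_3^*$ to $A_3$, and no third lattice is ever locally optimal. Our results do not cover constellations that are not lattices. The proof relies on every cell being the projection of a box, which fails in four dimensions, and it leaves open whether $D_4$ is the best four-dimensional lattice at every signal to noise ratio.

\appendix

\subsection{The tetragonal family}\label{app:tetra}

We prove Proposition~\ref{prop:bain}. Put $y=1+t$. The lattice with parameters $(t,1,1)$ has $D=4y^2$. Rather than scale it to fixed covolume, we let $\beta$ vary in proportion to $y^{-2/3}$. A prime denotes $d/dt$, including this variation. For a squared length $\tau$ we write
\[
\dot\tau=\frac{\partial\tau}{\partial t}-\frac{2\tau}{3y},\qquad\text{so that}\qquad(\beta\tau)'=\beta\dot\tau .
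\]
The four hexagons, the square $P_1$ and the two rhombi $P_2,P_3$ have weights $\omega_F$ equal to $1+2t$, $t^2$ and $1$. Their normals have squared lengths $2+t$, $4$ and $2y$. Write $A_H$ for the average over a hexagon. By Lemma~\ref{lem:variation}, $P_C'$ is a positive multiple of
\begin{equation}\label{eq:Gamma}
2t^2(A_2-A_1)-(1-t)(1+2t)(A_H-A_2).
\end{equation}
This vanishes at $t=0$ and at $t=1$, and we first extract the corresponding factors.

Measure squared norms from $(2+t)/4$, their value at the center of a hexagon, and multiply every $A_F$ by $e^{\beta(2+t)/4}$. By~\eqref{eq:rhombus} the squared norms on $P_1$ and $P_2$ become
\[
\tau_1=\frac{2-t}4+\frac{t^2\nu}y,\qquad\tau_2=\frac t4+\frac{(\xi-\eta)^2}{2y}+\frac{(\xi+\eta)^2}4 .
\]
They satisfy
\[
\tau_1-\tau_2=(1-t)\varphi,\qquad\text{where}\qquad\varphi=\upsilon+\frac{(\xi+\eta)^2}{4y}\in[0,\tfrac12],
\]
and
\begin{equation}\label{eq:dots}
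\dot\tau_1=-\frac{7+t}{12y}+\frac{t(6+t)\nu}{3y^2},\qquad\dot\tau_2=\frac{3+t}{12y}-\frac{5(\xi-\eta)^2}{6y^2}-\frac{(\xi+\eta)^2}{6y}.
\end{equation}
Let $\varepsilon_1\geq\varepsilon_2$ be the values of $\tau_1,\tau_2$ on the side $\xi=\frac12-\zeta$, $\eta=-\frac12$. There $\varphi=\zeta(1-\zeta)+\zeta^2/(4y)\leq\frac13$. Let $\expect$ denote the mean over uniform $(\xi,\eta)$ and uniform $\zeta,\theta\in[0,1]$. Put
\[
\ell(\tau)=2\int_0^1ue^{-\beta u\tau}du,\qquad g(\tau)=\int_0^1e^{-\beta u\tau}du,\qquad T=(1-\theta)\tau_2+\theta\tau_1,
\]
so that $dg/d\tau=-\beta\ell/2$, and define
\[
S=\expect\ell(\tau_2),\qquad Q=\frac12\expect\int_{\varepsilon_2}^{\varepsilon_1}\ell(\tau)d\tau,\qquad N=\frac{1+2t}8S-Q,\qquad Z=\expect\varphi e^{-\beta T}.
\]
Then $A_2-A_1=\beta(1-t)Z$. From~\eqref{eq:AF},
\[
(1+2t)A_H=t\expect g(\varepsilon_1)+y\expect g(\varepsilon_2).
\]
For $a<\varepsilon$, the difference between $g(\varepsilon)$ and the mean of $e^{-\beta\tau}$ over $[a,\varepsilon]$ is $a\big(g(a)-g(\varepsilon)\big)/(\varepsilon-a)$. This is $\beta a/2$ times the mean of $\ell$ over $[a,\varepsilon]$. Take $a=t/4$ and $\varepsilon=\varepsilon_2$, and note that a uniform point of $[t/4,\varepsilon_2]$ has the distribution of $\tau_2$. We obtain $\expect g(\varepsilon_2)-A_2=\beta tS/8$, and hence $(1+2t)(A_H-A_2)=\beta tN$. So~\eqref{eq:Gamma} is a positive multiple of
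\[
t(1-t)(2tZ-N).
\]
It suffices to prove that $2tZ-N$ has positive derivative at each of its zeros in $0<t<1$. At $\beta=0$ the values of $Q$ and $N$ are
\[
Q_0=\tfrac12\expect(\varepsilon_1-\varepsilon_2)=\frac{(1-t)(3+2t)}{24y},\qquad N_0=\frac{1+2t}8-Q_0=\frac{t(5+4t)}{12y}.
\]

\begin{lemma}\label{lem:N}
For $0<t<1$ and all $\beta>0$,
\[
N\geq N_0S\qquad\text{and}\qquad\frac{N'}N\leq\frac{N_0'}{N_0}=\frac1t-\frac1{y(5+4t)} .
\]
\end{lemma}
\begin{IEEEproof}
Since $(y+2)^2\leq12y$ for $1\leq y\leq2$,
\[
\expect\tau_2=\frac t4+\frac{y+2}{24y}\leq\frac t4+\frac1{2y+4}=\min_\zeta\varepsilon_2 .
\]
The function $\ell$ is convex and decreasing. So, by Jensen's inequality, $\tilde\ell=S-\ell$ is nonnegative and increasing on $[\varepsilon_2,\varepsilon_1]$. This gives $Q\leq Q_0S$, and so $N\geq N_0S$.

Next we show that $S'\leq0$. By~\eqref{eq:dots},
\[
\dot\tau_2\geq\frac{3+t}{12y}-\frac5{3y}\Big(\tau_2-\frac t4\Big).
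\]
The right side is a decreasing function of $\tau_2$, with mean $(y+2)(6y-5)/(72y^2)>0$. The function $-d\ell/d\tau$ is positive and decreasing. Chebyshev's inequality now gives $S'=\expect\big[\dot\tau_2\,(d\ell/d\tau)(\tau_2)\big]\leq0$.

Finally we show that $Q'\geq Q_0'S$. Put $J=\varepsilon_1-\varepsilon_2=(1-t)\varphi$, which decreases with $t$ for each $\zeta$. Differentiating $Q$ and $Q_0$,
\[
2(Q_0'S-Q')=\expect\Big[\frac2{3y}\int_{\varepsilon_2}^{\varepsilon_1}\tilde\ell\,d\tau+\tilde\ell(\varepsilon_1)\dot\varepsilon_1-\tilde\ell(\varepsilon_2)\dot\varepsilon_2\Big]\leq\expect\Big[\tilde\ell(\varepsilon_1)\Big(\frac{2J}{3y}+\dot\varepsilon_1\Big)-\tilde\ell(\varepsilon_2)\dot\varepsilon_2\Big].
\]
Using $J\leq(1-t)/3$, and $\nu\leq\frac12$ in~\eqref{eq:dots},
\[
\frac{2J}{3y}+\dot\varepsilon_1\leq\frac{2(1-t^2)}{9y^2}-\frac{7-4t-t^2}{12y^2}=-\frac{13-12t+5t^2}{36y^2}<0 .
\]
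We may therefore replace $\tilde\ell(\varepsilon_1)$ by $\tilde\ell(\varepsilon_2)$ in the upper bound. What remains is $\expect[\tilde\ell(\varepsilon_2)\,\partial J/\partial t]\leq0$.

Altogether $N'\leq(\frac14-Q_0')S=N_0'S\leq N_0'N/N_0$, since $N_0'>0$.
\end{IEEEproof}

\begin{lemma}\label{lem:apriori}
If $2tZ=N$ with $0<t<1$, then $\beta(1-t)\leq\frac{12}5(2-t)$.
\end{lemma}
\begin{IEEEproof}
Put $z=\beta(1-t)$. Integrating over $\theta$ and using $\varphi\leq\frac12$ gives $Z\leq A_2(1-e^{-z/2})/z$. Also $\ell(\tau)e^{\beta\tau}\geq1+\beta\tau/3$ and $\tau_2\geq t/4$, so $S\geq(1+\beta t/12)A_2$. Since $2tZ=N\geq N_0S$,
\[
\Big(z+\frac z{e^{z/2}-1}\Big)\Big(1+\frac{zt}{12(1-t)}\Big)\leq\frac{24y}{5+4t}.
\]
The left side increases with $z$, so it is enough to show that this fails at $z=\frac{12}5(2-t)$. There $z\leq\frac{24}5$, and hence $z/(e^{z/2}-1)>\frac25$. The inequality would then imply that
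\[
(26-12t)(5-3t-t^2)(5+4t)-600(1-t^2)=(50-195t+198t^2)+25t(2t-1)^2+48t^4
\]
is negative. It is positive, since $195^2<4\cdot50\cdot198$.
\end{IEEEproof}

\begin{lemma}\label{lem:Z}
If $0<t<1$ and $\beta(1-t)\leq\frac{12}5(2-t)$, then $Z'/Z>-1/\big(y(5+4t)\big)$.
\end{lemma}
\begin{IEEEproof}
We have
\[
Z'=-\frac1{4y^2}\expect(\xi+\eta)^2e^{-\beta T}-\beta\expect\varphi\dot Te^{-\beta T}.
\]
For fixed $\theta$, apply~\eqref{eq:twelfth} to the density proportional to $e^{-\beta T}$. It gives $\langle(\xi+\eta)^2\rangle\leq\frac13\leq\langle\upsilon\rangle$, so that $\langle(\xi+\eta)^2\rangle\leq4y\langle\varphi\rangle/(4y+1)$. The first term of $Z'$ is therefore at least $-Z/\big(y(5+4t)\big)$.

It remains to show that $\expect^*\dot T<0$, where $\expect^*$ is the mean under the density proportional to $\varphi e^{-\beta T}$ in $(\xi,\eta,\theta)$. From~\eqref{eq:twelfth} we have $\langle\varphi\nu\rangle\leq\frac1{12}$ and $\langle\varphi\rangle\geq\frac13$ for each $\theta$. So $\bar\nu=\expect^*\nu$ lies in $[0,\frac14]$.

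A density on $[0,1]$ proportional to $e^{-z\theta}$, with $z\geq0$, has mean at least $\frac12-\frac z{12}$. Given $(\xi,\eta)$, the density of $\theta$ has this form with $z=\beta(1-t)\varphi\leq\frac65(2-t)$. Its mean is therefore at least $(3+t)/10$. Also $\dot\tau_1\leq\dot\tau_2$, because $\tau_1-\tau_2$ is nonnegative and decreases with $t$. By~\eqref{eq:dots}, $12y\dot\tau_2\leq3+t-4\nu$. Hence
\[
12y\expect^*\dot T\leq\frac{7-t}{10}(3+t-4\bar\nu)+\frac{3+t}{10}\Big(\frac{4t(6+t)}y\bar\nu-7-t\Big).
\]
The right side is affine in $\bar\nu$. It equals $-t(3+t)/5$ at $\bar\nu=0$, and $-(1-t)(7+t-t^2)/(10y)$ at $\bar\nu=\frac14$. Both values are negative.
\end{IEEEproof}

At a zero of $2tZ-N$ the three lemmas give $1/t+Z'/Z>N'/N$, that is, $(2tZ-N)'>0$. This proves Proposition~\ref{prop:bain}.

\subsection{The volume of each cell inside a ball}\label{app:volumes}

At covolume $4$, the cell of $A_3$ is given by $|x_i|+|x_j|\leq2^{1/3}$ for $i<j$. It has $12$ facets at distance $2^{-1/6}$ from the origin, and sides at distance $\rho_1=2^{5/6}/\sqrt3\approx1.0287$. The cell of $A_3^*$ has $8$ facets at distance $\sqrt3/2$ and $6$ at distance $1$. Its sides are at distance $\rho_2=\sqrt{9/8}$ and its vertices at distance $\rho_3=\sqrt{5/4}$.

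Let $U(\rho)$ and $U^*(\rho)$ be the volumes of the two cells outside the ball of radius $\rho$, so that $\Delta=U^*-U$. Until the ball reaches a side, the caps cut off by the facets are disjoint. A facet at distance $h<\rho$ cuts off a cap of volume $\pi(\rho-h)^2(2\rho+h)/3$. This gives
\[
U(\rho_1)>0.143,\qquad U^*(\rho_1)<0.105,\qquad U^*(\rho_2)<0.0221 .
\]

For $\rho\leq\rho_1$, writing $(x)_+=\max(x,0)$,
\[
\frac{\Delta'(\rho)}{2\pi\rho}=8\big(\rho-\tfrac{\sqrt3}2\big)_+-12\big(\rho-2^{-1/6}\big)_++6(\rho-1)_+ .
\]
This piecewise linear function is positive at $2^{-1/6}$, and negative at $1$ and at $\rho_1$. So $\Delta$ vanishes up to $\sqrt3/2$, then increases, and then decreases to $\Delta(\rho_1)<0$. It changes sign exactly once in this range.

For $\rho_1\leq\rho\leq\rho_2$, note that the fraction of the sphere of radius $\rho$ lying in either cell is nonincreasing in $\rho$. For $A_3$ at $\rho_1$ this fraction is $3\sqrt3-5<0.197$. Hence
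\[
\Delta(\rho)\leq U^*(\rho)-0.143+0.197\cdot\tfrac{4\pi}3(\rho^3-\rho_1^3).
\]
The derivative of the right side can change sign only from negative to positive, so its maximum is at an endpoint. Its values at $\rho_1$ and $\rho_2$ are both less than $-0.03$.

For $\rho_2\leq\rho\leq\rho_3$, the cell of $A_3$ contains six disjoint square pyramids on which some $|x_i|\geq\rho_3$. So
\[
U(\rho)\geq8(2^{1/3}-\rho_3)^3>0.0228>U^*(\rho).
\]
For $\rho\geq\rho_3$ we have $U^*(\rho)=0$. Thus $\Delta\leq0$ for all $\rho\geq\rho_1$, as required.

\end{document}
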